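# Covering Open-World Users: Sharp Distribution-Free Extrapolation Bounds for Inductive Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive collaborative filtering represents a new user as a weighted combination of $M$ key users in a $d$-dimensional latent space. Its capacity guarantee allows arbitrary weights, while its generalization guarantee assumes nonnegative weights of total mass at most $H$. We determine how large $H$ must be to represent a new user, with no assumption on the population. If embeddings are centered at the Santaló point of the keys' convex hull, a new user is missed with probability at most $\frac{2ed}{M+1}\big(\frac{H}{H-1}\big)^d$. Thus $H\asymp d/\ln(\eta M/d)$ suffices for miss probability $\eta$, and no other center improves this order. Centering at the mean of the keys costs an extra factor of order $1/\eta$, which is also sharp. Averaging attention heads that each sample $m$ keys needs $H$ of order $d/\ln m$, however many heads there are. The upper bounds follow from two inequalities in convex geometry, both with short proofs.

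## 1. Introduction

A deployed recommender keeps meeting users who were absent from its training data. The IDCF model of Wu et al. (2021) serves them without retraining. It stores the embeddings of a set of *key users* and lets each new user attend to them.

Such a model has two requirements. First, *the combinations of key users must be rich enough to reach the new user*. Wu et al. show that this holds when the key embeddings have full rank and the weights are arbitrary real numbers. Second, *the set of combinations must be small enough to learn from a few ratings*. For this they take the weights to be nonnegative with $\ell_1$ norm at most $H$, and obtain a generalization bound proportional to $H\sqrt{\ln M}$. The first result puts no limit on $H$, and the second does not say whether any new user is reachable.

The gap between them leads to a question: *how large must $H$ be for nonnegative weights to reach a new user, whatever the population?* Geometrically, we ask how much the convex hull of a sample must be dilated to contain the next point. In high dimension that point typically lies outside the hull itself (Bárány & Füredi, 1988; Balestriero et al., 2021). A dilation of order $d/\ln M$ is known to suffice for the uniform distribution on a convex body (Brazitikos et al., 2017; Naszódi, 2019). User populations can be clustered, discrete or heavy-tailed, and those results do not apply to them.

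We answer the question for every population. Our contributions are as follows.

1) We prove a finite-sample bound under exchangeability alone, with explicit constants, for dilation about the Santaló point of the key hull. For $H\ge2$, no choice of center improves it beyond absolute constants in the prefactor and the exponent.

2) We find the sharp rate for the usual choice of center, the mean of the keys. At a fixed $H$, its worst-case miss probability decays only like $1/\ln M$ until $M$ is exponential in $d$. The Santaló point gives $1/M$.

3) We show that, for sampled multi-head attention, the required $H$ is set by the sample size of one head. Adding heads cannot lower its order, although signed weights reduce it to $O(\sqrt d)$.

## 2. Background

Let $p_1,\dots,p_M\in\mathbb R^d$ be the key embeddings and $p_0$ the embedding of a new user. An item is a vector $q$, and user $p$ gives it the rating $q^\top p$. The users are independent draws from a *population* $\mu$. Theorem 1, the upper bound in Theorem 3, and Proposition 1 need only that $p_0,\dots,p_M$ are exchangeable. Those bounds are affine invariant, so they do not depend on which exact rank-$d$ factorization of the ratings is used.

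Nonnegative weights require centering. If $d\ge3$ and $\mu$ is uniform on $\{(1,v):|v|=1\}$, then almost surely $p_0$ is not a nonnegative combination of the keys at all. We therefore write $K=\operatorname{conv}\{p_1,\dots,p_M\}$, choose an *anchor* $z\in K$, and consider
$$
\mathcal F(z,H)=\Big\{z+\sum_{u=1}^M c_u(p_u-z):\ c\ge0,\ \|c\|_1\le H\Big\}=z+H(K-z). \tag{1}
$$
This is the class in the generalization theorem of Wu et al., applied to centered embeddings. It is also the closure of the set of outputs of one softmax head with a free query, scalar gain $H$ and bias $-(H-1)z$.

The *budget* of a user $x$ is
$$h_z(x)=\inf\{H\ge0: x\in\mathcal F(z,H)\}\in[0,\infty].$$
The new user is *missed* if $h_z(p_0)>H$. An *anchor rule* may use the keys and even $\mu$, but not $p_0$.

We write $|C|$ for volume and $C^\circ=\{y:\langle y,x\rangle\le1\ \ \forall x\in C\}$ for the polar set. We put $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, and $\asymp$ means equality up to absolute constants.

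The *Santaló point* of a convex body $C$ is the unique interior point $z$ that minimizes $|(C-z)^\circ|$. At this point, $(C-z)^\circ$ has its centroid at the origin (Schneider, 2014, Ch. 10). For a lower-dimensional $C$, we take the Santaló point within its affine hull.

## 3. Methodology

Our starting observation is that one user among $M+1$ can lie far outside the others, but many cannot do so at once. By exchangeability, a bound on their number is a bound on the miss probability. All proofs are in Appendix A.

### 3.1. The Best Anchor

**Theorem 1.** *Let $p_0,\dots,p_M$ be exchangeable in $\mathbb R^d$, and let $z$ be the Santaló point of $K$. Then*
$$
\mathbb E\Big[\Big(1-\frac1{h_z(p_0)}\Big)_+^{d}\Big]\le\frac{2ed}{M+1}. \tag{2}
$$
*Consequently, for every $H>1$,*
$$
\Pr[h_z(p_0)>H]\le\frac{2ed}{M+1}\Big(\frac H{H-1}\Big)^d\le\frac{2ed}{M+1}\,e^{d/(H-1)}.
$$

In particular, if $\eta(M+1)>2ed$, then the budget
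$$H=1+\frac{d}{\ln\big(\eta(M+1)/(2ed)\big)}$$
has miss probability at most $\eta$.

The proof uses the minimal polar volume of the hull as a potential. Adding a user with a large budget lowers this potential by a definite fraction. We show that these fractions, summed over all users, are at most $2d$.

The same potential tells us how to select keys when the whole user base is available.

**Corollary 1.** *For every nonempty finite $U\subset\mathbb R^d$ and every $H>1$, there are at most $2ed\,(H/(H-1))^d$ members of $U$ which, with the Santaló point of their hull as anchor, give every user in $U$ budget at most $H$.*

The next theorem shows that the factor $d/M$ and the exponent of order $d/H$ are both necessary.

**Theorem 2.** *For all $d,M\ge1$ and $H\ge2$, there is a finitely supported population for which every anchor rule satisfies*
$$
\Pr[h_z(p_0)>H]\ \ge\ \frac14\min\Big\{1,\ \frac d{16M}\exp\Big(\frac d{272(H-1)}\Big)\Big\}.
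$$
*With at least this probability, there is also an item whose ratings lie in $[-\frac12,\frac32]$ across the population and on which every member of $\mathcal F(z,H)$ mispredicts the new user by at least $\frac18$.*

### 3.2. The Mean Anchor

The customary center is the mean $\bar p=\frac1M\sum_{u=1}^Mp_u$. It obeys a different law.

**Theorem 3.** *Let $\lambda>0$. For exchangeable $p_0,\dots,p_M$ in $\mathbb R^d$,*
$$
\Pr[h_{\bar p}(p_0)>1+\lambda]\le\frac{2(d+1)}{\lambda\ln\big(1+(M+1)/\lambda\big)}.
$$
*Conversely, if $\ln(1+M/\lambda)\le d/11$, there is a population for which this probability is at least*
$$
\frac12\min\Big\{1,\ \frac d{352\,\lambda\ln(1+M/\lambda)}\Big\}.
$$

For example, take $H=d$ and $M=d^3$. The Santaló anchor misses an $O(d^{-2})$ fraction of new users, while the mean can miss a fraction of order $1/\ln d$. The cause is rare communities. A small community contributes little to the mean, so dilation about the mean leaves little room for variation inside that community. The Santaló point depends only on the hull, and so ignores how populous each community is.

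### 3.3. Multi-Head Sampling and Signed Weights

IDCF saves computation by giving each attention head its own random sample of keys. Suppose that $L$ heads each draw $m\ge2$ independent users from $\mu$, with hulls $K_1,\dots,K_L$, and that their outputs are averaged. Then $K$ in (1) is replaced by the Minkowski average $K^{(L)}=\frac1L\sum_lK_l$.

If $\mu$ has a finite mean, $K^{(L)}$ converges almost surely to the *expected hull* $K^{(\infty)}$ (Artstein & Vitale, 1975). Its support function is $y\mapsto\mathbb E\max_{j\le m}\langle y,p_j\rangle$. Taking $\mu$ uniform on a fixed pool gives the self-reconstruction setting of Wu et al., in which the query users are the key users.

**Theorem 4.**

*(a) For every population with a finite mean $z$, the budget with respect to $K^{(\infty)}$ satisfies*
$$
\mathbb E\,h_z(p_0)\le2+\frac{2(d+1)}{\ln m}.
$$

*(b) If $\ln m\le d/11$, there is a population with the following property. For every $L\in\mathbb N\cup\{\infty\}$ and every anchor rule, the budget with respect to $K^{(L)}$ satisfies $\max\{1,h_z(p_0)\}\ge d/(352\ln m)$ with probability at least $\frac12$.*

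Two keys per head therefore already give average budget $O(d)$ in the limit of many heads. Any further gain in order has to come from larger samples per head.

For comparison, we record what signed weights achieve. This is a direct consequence of the classical trace inequality for perturbed identity matrices (Welch, 1974; Alon, 2009).

**Proposition 1.** *For exchangeable $p_0,\dots,p_M$, with probability at least $1-2(d+1)/(M+1)$ we have $p_0=\sum_uc_up_u$ for real weights with $\sum_uc_u=1$ and $\|c\|_1\le\sqrt{2(d+1)}$.*

## 4. Comparison with Existing Works

**Inductive Collaborative Filtering.** The capacity theorem of Wu et al. (2021) does not bound the weights. Y. Wu et al. (2022) prove a related capacity result when all users and items serve as templates. Our bounds quantify the weights needed for a user outside the key set.

**Random Convex Hulls.** Leave-one-out counting of hull vertices goes back to Efron (1965); see also Chatterjee et al. (2025). It concerns the undilated hull. Hayakawa et al. (2023) show that, for any distribution, the number of samples needed to capture a fixed point is within a factor $O(d)$ of its reciprocal halfspace depth. Lower bounds on that depth have been developed under log-concavity (see Pafis, 2026).

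For arbitrary populations, a classical bound comes from the simplex of maximal volume, whose dilation by $d+2$ contains all the points (Lassak, 2011). This gives budget $d+2$, with no gain from additional keys. Theorem 1 gives the optimal gain. We know of no earlier sharp distribution-free bound for either of our two anchors.

**Coarse Approximation by Polytopes.** Naszódi (2019), extending Brazitikos et al. (2017), shows that $O(d\kappa^{-1}\ln\kappa^{-1})$ uniform points of a convex body approximate it within a factor $H$ about its centroid, where $\kappa=e^{-1}(1-1/H)^d$. We use his cap estimate in Lemma 2, applied to the polar body.

His points are interior points. Replacing them by actual users costs a factor $d+1$ by Carathéodory's theorem, and passing to random users by sample compression would cost a further logarithm. Corollary 1 uses $2d\kappa^{-1}$ actual users, and Theorem 1 has the same count. The selection rule is modeled on barycentric spanners (Awerbuch & Kleinberg, 2008). The effect of deleting one vertex or facet on volume was studied by Reisner et al. (2001).

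Huang & Rudelson (2026) prove that a factor of order $d/\ln M$ is necessary for approximating convex bodies about the centroid or the Santaló point. Our lower bounds borrow their shifted test functionals on nearly orthogonal vectors, and serve to show that our probability bounds are sharp. In the symmetric setting, the known upper and lower bounds still differ by a logarithm (Alon, 2009; Barvinok, 2014; Milo, 2026). The one-sided problem studied here has no such gap.

**Moment Inequalities.** Latała & Nayar (2020) bound the norm of any random vector in its $L_p$-centroid body by $O(\sqrt{(d+p)/p})$ in $p$-th mean. Theorem 4(a) is a one-sided counterpart for the expected hull, where the sharp order turns out to be linear in $d$.

The comparison of expected hulls with average quantiles in its proof is standard; see Molchanov & Turin (2021). Lemma 3 samples from a density proportional to $e^{-\|f\|}$. That device comes from the $K$-norm mechanism (Hardt & Talwar, 2010) and was used for sparsification by Jambulapati et al. (2023).

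## 5. Further Discussion

**Comparative Results.** Let $R=\eta M/d$. Assume $\eta\le1/8$ and $C\le R\le e^{cd}$ for suitable absolute constants $C$ and $c$. The table gives the least budget that guarantees miss probability at most $\eta$ for every population.

| Weights | Anchor | Least budget |
|---|---|---|
| Nonnegative | None | No finite budget |
| Nonnegative | Mean | $\asymp d/(\eta\ln R)$ |
| Nonnegative | Santaló point, or the best rule | $\asymp d/\ln R$ |
| Signed | Not needed | $\le\sqrt{2(d+1)}$ |

The third row follows by solving Theorems 1 and 2 for $H$. For the second, put $\lambda=a\,d/(\eta\ln R)$ with $a$ constant. Then $\ln(1+M/\lambda)\asymp\ln R$, so both bounds of Theorem 3 are of order $\eta/a$ until they saturate.

**The Number of Key Users.** With its other constants fixed, the bound of Wu et al. asks for order $H^2\ln M$ ratings per query user. They read the factor $\ln M$ as a reason to limit the key set. However, once the class must also contain the new user, $H$ depends on $M$.

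For $\eta=1/8$ and $d^2\le M\le e^{cd}$, the best worst-case value of $H^2\ln M$ is of order $d^2/\ln M$. This *decreases* as keys are added. Signed weights give $O(d\ln M)$, so the nonnegativity assumption matters. These statements concern what that bound can certify. They are not lower bounds on learning.

**Approximate Anchors.** The Santaló point need not be found exactly. Suppose $z'=(z+\xi)/2$ for some $\xi\in K$. If $x+\lambda z\in(1+\lambda)K$, then adding $\lambda\xi$ gives $x+2\lambda z'\in(1+2\lambda)K$. So $z'$ at most doubles the excess budget $H-1$.

## 6. Conclusions and Outlook

We have determined, for arbitrary populations and up to absolute constants, how far nonnegative attention must extrapolate to reach a new user. The order is $d/\ln(\eta M/d)$ with the best anchor and $1/\eta$ times larger with the mean.

The results concern representation. They do not show that a particular attention network finds the weights from a short rating history, and we report no experiments.

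Three questions remain open. The first is the constant in the exponent, which Theorems 1 and 2 leave between $1/272$ and $1$. The second is how many heads are needed to approach Theorem 4(a). The third is whether a single head with an arbitrary value matrix, in place of a scalar gain, can match the $\sqrt d$ of signed weights. Our lower bounds do not cover that model.

# Appendix

## A. Proofs in Section 3

Besides the properties of the Santaló point in Section 2, we use two classical facts.

- *Brunn–Minkowski.* For a convex body $C$ and $x\ne0$, both $s\mapsto\operatorname{vol}_{d-1}(C\cap\{\langle y,x\rangle=s\})$ and $s\mapsto|C\cap\{\langle y,x\rangle\ge s\}|$ are log-concave.
- *Grünbaum (1960).* A closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

### A.1. Proof of Theorem 1

Let $x_0,\dots,x_M$ affinely span $\mathbb R^d$, with $d\ge1$. Let $P$ be their convex hull and $P_i$ the hull with $x_i$ omitted. Define
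$$V(C)=\min_{z\in\operatorname{int}C}|(C-z)^\circ|,$$
with $V(C)=\infty$ if $C$ has empty interior. Put
$$
\delta_i=1-\frac{V(P)}{V(P_i)}\in[0,1].
$$
Let $h_i$ be the budget of $x_i$ with respect to $P_i$, anchored at the Santaló point of $P_i$.

**Lemma 1.** $\sum_i\delta_i\le2d$.

*Proof.* Place the origin at the Santaló point of $P$. Then $V(P)=|P^\circ|$, and $P^\circ$ has centroid $0$. Also $V(P_i)\le|P_i^\circ|$, because the right side is infinite unless $0\in\operatorname{int}P_i$. Hence
$$\delta_i\le1-|P^\circ|/|P_i^\circ|.$$

Only indices with $P_i^\circ\ne P^\circ$ contribute. For these, the sets $F_i=P^\circ\cap\{\langle y,x_i\rangle=1\}$ are distinct facets of $P^\circ$. Put
$$a_i=\frac{\operatorname{vol}_{d-1}(F_i)}{|x_i|\,|P^\circ|}.$$
The cone from the origin over $F_i$ has volume $a_i|P^\circ|/d$. These cones have disjoint interiors, so $\sum_ia_i\le d$. It remains to show that $a_i\ge\delta_i/2$.

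Intersect $P_i^\circ$ with a large ball containing $P^\circ$. This gives a convex body $C$ with $\gamma:=|C|/|P^\circ|-1>0$. Define
$$
G(u)=\frac{|C\cap\{\langle y,x_i\rangle\ge1-u\}|}{|P^\circ|}.
$$
Then $G(0)=\gamma$ and $G(\infty)=1+\gamma$. The hyperplane $\langle y,x_i\rangle=1$ meets the interior of $C$, and its section is $F_i$, so $G'(0)=a_i>0$. Log-concavity gives $G(u)\le\gamma e^{\theta u}$, where $\theta=a_i/\gamma$.

For $y$ uniform in $P^\circ$, the nonnegative variable $1-\langle y,x_i\rangle$ has mean $1$ and tail function $1+\gamma-G(u)$. Taking $u_0=\theta^{-1}\ln(1+1/\gamma)$, we get
$$
1=\int_0^\infty(1+\gamma-G(u))\,du\ \ge\int_0^{u_0}(1+\gamma-\gamma e^{\theta u})\,du=\frac{(1+\gamma)\ln(1+1/\gamma)-1}{\theta}.
$$
With $\rho=1/(1+\gamma)$, we have $\ln(1+1/\gamma)=-\ln(1-\rho)\ge\rho+\rho^2/2$. Thus $\theta\ge\rho/2$, and
$$
a_i\ge\frac{\gamma}{2(1+\gamma)}=\frac12\Big(1-\frac{|P^\circ|}{|C|}\Big).
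$$
Letting the radius of the ball tend to infinity gives $a_i\ge\delta_i/2$. ∎

**Lemma 2.** $\delta_i\ge e^{-1}(1-1/h_i)_+^d$.

*Proof.* If $P_i$ has empty interior, then $\delta_i=1$. If $h_i\le1$, the right side is zero. In the remaining case, place the origin at the Santaló point of $P_i$. Then $P_i^\circ$ has centroid $0$, and
$$h_i=\max_{y\in P_i^\circ}\langle y,x_i\rangle.$$
Let $y^*$ attain this maximum. The set
$$
\frac1{h_i}\,y^*+\Big(1-\frac1{h_i}\Big)\big(P_i^\circ\cap\{\langle y,x_i\rangle\ge0\}\big)
$$
lies in $P_i^\circ\cap\{\langle y,x_i\rangle\ge1\}$. By Grünbaum's inequality, its volume is at least $e^{-1}(1-1/h_i)^d|P_i^\circ|$. This is the argument of Naszódi (2019, Lemma 2.1).

Since $P^\circ=P_i^\circ\cap\{\langle y,x_i\rangle\le1\}$, we conclude that
$$
V(P)\le|P^\circ|\le\big(1-e^{-1}(1-1/h_i)^d\big)V(P_i).\qquad∎
$$

The two lemmas give
$$
\sum_{i=0}^M(1-1/h_i)_+^d\le2ed. \tag{3}
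$$
If the points span an affine space of dimension $d'$ with $1\le d'<d$, apply (3) in that space and use $t^d\le t^{d'}$ for $t\in[0,1]$. If all the points coincide, the sum is zero. Hence (3) holds for every configuration.

Now take $x_i=p_i$. By exchangeability, all terms of (3) have the same expectation, which proves (2). The tail bound follows from Markov's inequality. ∎

### A.2. Proof of Corollary 1

By passing to the affine hull, we may assume that $U$ spans $\mathbb R^d$. Put $M=\lfloor2ed(H/(H-1))^d\rfloor$, which is at least $d+1$. If $|U|\le M$, take all of $U$.

Otherwise, choose an $M$-element set $S\subset U$ that minimizes $V(\operatorname{conv}S)$. This minimum is finite. Given $x_0\in U\setminus S$, apply the two lemmas to $S\cup\{x_0\}$. Minimality gives $\delta_0\le\delta_i$ for every $i$, so $\delta_0\le2d/(M+1)$. Therefore
$$
(1-1/h_0)_+^d\le\frac{2ed}{M+1}<(1-1/H)^d,
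$$
which gives $h_0<H$. Members of $S$ have budget at most $1$. ∎

### A.3. Proof of Theorem 2

We describe two populations, which are reused in the later lower bounds.

**The coordinate population.** Put $w=\min\{1,d/(2M)\}$. Give each unit vector $e_a$ mass $w/d$, and give the origin mass $1-w$. Each $e_a$ appears among the keys with probability at most $1/2$. So with probability at least $w/2$, the new user is some $e_a$ that is not a key. The item $e_a$ then has true rating $1$, while its predicted rating is $0$ throughout $\mathcal F(z,H)$. For every $H$ and every anchor rule,
$$
\Pr[\text{miss}]\ge\tfrac12\min\{1,d/(2M)\}. \tag{4}
$$

**The block population.** Fix integers $g,k\ge1$ with $g(k+1)\le d$, and fix $w\in(0,1]$. Let $\mathcal C\subset\{\pm k^{-1/2}\}^k$ be a maximal set with pairwise inner products at most $1/2$.

By maximality, every point of this cube has inner product above $1/2$ with some member of $\mathcal C$. By Hoeffding's inequality, each member accounts for at most an $e^{-k/8}$ fraction of the cube. Hence $n:=|\mathcal C|\ge e^{k/8}$.

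Use coordinates $(t_a,y_a)\in\mathbb R\times\mathbb R^k$ for blocks $a=1,\dots,g$. For $v\in\mathcal C$, let $x_{a,v}$ have $t_a=1$, $y_a=v$, and all other coordinates zero. Give each $x_{a,v}$ mass $w/(gn)$, and give the origin mass $1-w$.

Consider the item defined by the linear function
$$f_{a,v}=\tfrac12t_a-\langle v,y_a\rangle.$$
It equals $-1/2$ at $x_{a,v}$ and lies in $[0,3/2]$ at every other atom. On the convex hull of the atoms, we have
$$
f_{a,v}\le\tfrac32t_a,\qquad t_a\ge0,\qquad\sum_at_a\le1. \tag{5}
$$
If $x_{a,v}$ is not a key, then $f_{a,v}\ge0$ on $K$. In that case,
$$
f_{a,v}\ge-\tfrac32\lambda\,t_a(z)\quad\text{on }\ \mathcal F(z,1+\lambda)=(1+\lambda)K-\lambda z. \tag{6}
$$

Call block $a$ *heavy* if $t_a(z)>4/g$. By (5), at most $g/4$ blocks are heavy. Since $z$ is independent of $p_0$, the new user lies in a heavy block with probability at most $w/4$.

**Choice of parameters.** Put $\lambda=H-1\ge1$. If $\lambda>d/34$, the exponential in the theorem is at most $e^{1/8}$, and (4) suffices.

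Otherwise, take
$$g=\lceil16\lambda\rceil\le17\lambda\le d/2,\qquad k=\lfloor d/g\rfloor-1,\qquad w=\min\{1,gn/(2M)\}.$$
Each nonzero atom has mass at most $1/(2M)$. So the probability that $p_0$ is nonzero and equals a key is at most $w/2$.

With probability at least $w-w/2-w/4=w/4$, the new user is therefore an atom $x_{a,v}$ that is not a key and whose block is not heavy. By (6), every prediction on the item $f_{a,v}$ is then at least $-6\lambda/g\ge-3/8$. The true rating is $-1/2$.

Finally, put $u=d/g\ge d/(17\lambda)$. Using $k\ge u-2$ and $e^{u/16}/u\ge e/16$, we get
$$
gn\ \ge\ \frac du\,e^{(u-2)/8}\ \ge\ \frac{e^{3/4}}{16}\,d\,e^{u/16}\ \ge\ \frac d8\,e^{d/(272\lambda)}.
$$
Substituting this into $w/4$ proves the theorem. ∎

### A.4. Proof of Theorem 3

The upper bound rests on the following inequality.

**Lemma 3.** *Let $\mu$ be a probability measure on $\mathbb R^d$ with a finite mean, and let $\beta>0$. For affine functions $f$, put*
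$$
\|f\|=\int(f_++\beta f_-)\,d\mu,\qquad\sigma(x)=\sup\{-f(x):\|f\|\le1\}.
$$
*Then*
$$
\int\sigma\,d\mu\le\frac{d+1}{\ln(1+\beta)}.
$$

*Proof.* Let $A$ be the affine hull of the support of $\mu$. The affine functions on $A$ form a space of dimension $D\le d+1$. On this space, $\|\cdot\|$ is subadditive, positively homogeneous, and positive away from zero.

Let $F$ be a random element of this space with density $Z^{-1}e^{-\|f\|}$. The volume of $\{\|f\|\le r\}$ is proportional to $r^D$. So $\|F\|$ has the Gamma distribution of shape $D$, and $\mathbb E\|F\|=D$.

Fix $x\in A$. By compactness, there is $\phi$ with $\|\phi\|\le1$ and $\phi(x)=-\sigma(x)$. For $s>0$, substitute $f\mapsto f+s\phi$ and use $\|f+s\phi\|\le\|f\|+s$:
$$
\mathbb E[F(x)_-]=\frac1Z\int\big(f(x)-s\sigma(x)\big)_-\,e^{-\|f+s\phi\|}\,df\ \ge\ e^{-s}\big(s\sigma(x)-\mathbb E[F(x)]\big).
$$
Rearranging gives
$$
s\,\sigma(x)\le\mathbb E\big[F(x)_++(e^s-1)F(x)_-\big].
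$$
Take $s=\ln(1+\beta)$ and integrate over $x\sim\mu$. The right side becomes $\mathbb E\|F\|=D$. ∎

**Upper bound.** Fix points $x_0,\dots,x_M$. Let $P_i$ and $\bar x_i$ be the hull and the mean of the points other than $x_i$. Call $i$ *bad* if $x_i\notin(1+\lambda)P_i-\lambda\bar x_i$.

For a bad $i$, strictly separate $x_i$ from this set by a linear function, and subtract the minimum of that function on $P_i$. This yields an affine $f$ with
$$f\ge0\ \text{ on }P_i,\qquad f(x_i)<-\lambda f(\bar x_i)\le0.$$
Rescale so that $f(x_i)=-\lambda$. Then $f(\bar x_i)<1$.

Apply Lemma 3 to the empirical measure of the $M+1$ points, with $\beta=(M+1)/\lambda$. We have
$$
\|f\|=\frac M{M+1}f(\bar x_i)+\frac{\beta\lambda}{M+1}\le2,
$$
so $\sigma(x_i)\ge\lambda/2$. Since $\sigma\ge0$, the fraction of bad indices is at most $2(d+1)/(\lambda\ln(1+\beta))$. Exchangeability gives the claim.

**Lower bound.** Put $\ell=\ln(1+M/\lambda)$. If $M\le\lambda$, then $\lambda\ell\ge M\ln2$, and (4) suffices.

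Otherwise $\ell\ge\ln2$. Use the block population with
$$
k=\lceil8\ell\rceil,\qquad g=\Big\lfloor\frac d{k+1}\Big\rfloor,\qquad w=\min\Big\{1,\frac g{16\lambda}\Big\}.
$$
Here $k+1\le11\ell\le d$, so $g\ge d/(22\ell)$. Also $n\ge e^\ell\ge M/\lambda$. Each block has mass $b=w/g\le1/(16\lambda)$, and each nonzero atom has mass at most $1/(16M)$.

Condition on $p_0=x_{a,v}$. This atom is a key with probability at most $1/16$. Since $\mathbb E\,t_a(\bar p)=b$, Markov's inequality gives $t_a(\bar p)>4b$ with probability at most $1/4$.

Outside these two events, (6) gives $f_{a,v}\ge-6\lambda b\ge-3/8$ on the whole class, so $p_0$ is missed. The miss probability is therefore at least
$$
\frac w2\ \ge\ \frac12\min\Big\{1,\frac d{352\lambda\ell}\Big\}.\qquad∎
$$

### A.5. Proof of Theorem 4

**Part (a).** Translate so that the mean is $z=0$, which lies in $K^{(\infty)}$. By duality,
$$
h_z(x)=\sup\Big\{\langle y,x\rangle:\ \mathbb E\max_{j\le m}\langle y,p_j\rangle\le1\Big\}.
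$$
Fix such a $y$. Let $\xi$ be the nonincreasing quantile function of $Y=\langle y,p_1\rangle$, and put $G(u)=\int_0^u\xi$. Then $G$ is concave with $G(0)=G(1)=0$. Hence $G\ge G(1/m)\,T$, where
$$T(u)=\min\Big\{mu,\ \frac{m(1-u)}{m-1}\Big\}.$$
Integration by parts gives
$$
1\ge\int_0^1\xi(u)\,m(1-u)^{m-1}du=\int_0^1G(u)\,m(m-1)(1-u)^{m-2}du.
$$
The integral of $T$ against the last weight equals $m\big(1-(1-1/m)^{m-1}\big)$, which is at least $m/2$. Thus $mG(1/m)\le2$.

With $\tau=\xi(1/m)$, this inequality reads
$$\tau+m\,\mathbb E(Y-\tau)_+\le2.$$
In particular $\tau\le2$. For $f=\tau-\langle y,\cdot\rangle$ and $\beta=m-1$, the left side equals $\int(f+mf_-)\,d\mu=\|f\|$. Therefore
$$\langle y,x\rangle=\tau-f(x)\le2+2\sigma(x).$$
Taking the supremum over $y$ and applying Lemma 3 proves (a).

**Part (b).** Use the block population with $w=1$, $k=\lceil8\ln m\rceil$ and $g=\lfloor d/(k+1)\rfloor$. As in A.4, $g\ge d/(22\ln m)$ and $n\ge m$.

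Write $p_0=x_{a,v}$. Each head samples this atom with probability at most $m/(gn)\le1/g$. Let $\pi$ be the fraction of heads that sample it. For $L=\infty$, let $\pi$ be the sampling probability itself. Then $f_{a,v}\ge-\pi/2$ on $K^{(L)}$.

By Markov's inequality, $\pi\le4/g$ with probability at least $3/4$. Block $a$ is not heavy with probability at least $3/4$. So both events hold with probability at least $1/2$.

On that event, suppose $p_0\in HK^{(L)}-(H-1)z$ with $H\ge1$. By (5),
$$
-\frac12=f_{a,v}(p_0)\ge-\frac{2H}g-\frac{6(H-1)}g\ge-\frac{8H}g.
$$
Hence $H\ge g/16\ge d/(352\ln m)$. ∎

### A.6. Proof of Proposition 1

Fix points $x_0,\dots,x_M$. Put $\tilde x_i=(x_i,1)$, $D=d+1$ and $H=\sqrt{2D}$. Call $i$ *bad* if $\tilde x_i\notin H\operatorname{conv}\{\pm\tilde x_j:j\ne i\}$.

For each bad $i$, separation gives a linear $f_i$ with $f_i(\tilde x_i)=1$ and $|f_i(\tilde x_j)|<1/H$ for all $j\ne i$. Suppose there are $b$ bad indices. The $b\times b$ matrix $A=(f_i(\tilde x_j))$ on these indices has rank at most $D$, so
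$$
b^2=(\operatorname{tr}A)^2\le D\|A\|_F^2\le D\Big(b+\frac{b^2}{2D}\Big).
$$
Thus $b\le2D$. For an index that is not bad, the last coordinate forces the weights to sum to one. Exchangeability completes the proof. ∎
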